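# Horn Theories of Linear Arithmetic Cannot Be Inferred in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Shapiro's model inference algorithm identifies in the limit every model with a finite axiomatization whose derivations obey a recursive bound fixed in advance. This paper shows that the bound cannot be dropped even when the model is a single relation of linear arithmetic.

Let the language consist of zero, successor and one three-place predicate. Consider the models that are definable in Presburger arithmetic and have a finite, atomic-complete Horn axiomatization in this language. We prove that no algorithm converges to such an axiomatization for all of them. This holds even if the algorithm is given a formula defining the model, and need only succeed with some fixed positive probability. An oracle makes the task solvable exactly when it is high. The question whether a formula defines a model with such an axiomatization is $\Sigma^0_3$-complete.

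If a predicate for the complement of the relation is added to the language, then every Presburger-definable relation has a finite Horn axiomatization, and Shapiro's algorithm identifies all of them with a single bound.

## 1. Introduction.

We study the following problem:

> *A scientist knows every fact about a domain and can decide whether any proposed hypothesis is true. Some finite set of true hypotheses is known to explain all the facts. Can the scientist eventually settle on such a set?*

In the model inference problem of [Shapiro 81], an algorithm reads facts about an unknown model of a fixed language. It must converge to finitely many true Horn sentences of that language which imply all the true ground atoms. Shapiro solved this problem for the *$h$-easy* models, where $h$ is any fixed total recursive function. These are the models with an axiomatization that derives the $n$th atom, when it is true, within $h(n)$ steps, with finitely many exceptions.

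For the inference of programs, a bound on the cost of *deciding* the facts is enough [Gold 67, Blum & Blum 75]. Shapiro's bound concerns the cost of *deriving* them. It is natural to ask whether his theorem extends to all finitely axiomatizable models whose facts are easy to decide. We show that it does not extend even to models described by linear inequalities and congruences.

### 1.1. Some Linear Models.

Let $L_3$ be the language with the constant 0, the successor function and one three-place predicate, $\mathrm{in}$. This is the vocabulary in which Shapiro's system inferred addition. We write $X+j$ for the $j$th successor of $X$. Figure 1-1 shows an easy problem in this language.

**Figure 1-1: A Linear Model and Its Theory.**

```
The Domain:   Natural numbers
The Model:    in(X,Y,Z) is true when Z = 2X+Y
Theory:       in(0,Y,Y)
              in(X+1,Y,Z+2) ← in(X,Y,Z)
```

A second example shows where difficulties come from. Let a relation consist of the ray $w=4x$, together with the wedge $w\le 3x$ from which the line $w=2x+1$ has been removed. To derive the ray one would like to step from $(x,w)$ to $(x+1,w+4)$. That hypothesis is false. Requiring more points of the ray in its condition does not help, since every finite piece of the ray has a translate in the wedge that runs into the missing line.

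Our construction uses this effect to forbid all derivations along a ray, except those that follow a prescribed graph. The model stays linear, while the derivations carry out arbitrary computations. For example, we obtain an explicit Presburger-definable model of $L_3$ that has a finite Horn axiomatization if and only if the $3x+1$ map has finitely many cycles and no divergent trajectory.

### 1.2. Relation to Earlier Work.

The Presburger-definable relations form an effective list of decidable sets. Programs for them can therefore be identified by enumeration [Gold 67]. The classical impossibility proofs, which build data too complicated for the learner, do not apply. Shapiro's own limitation [Shapiro 81, Theorem 3.4] is stated for algorithms whose conjectures always imply the true facts already read. We make no such assumption.

Additional predicates can make a theory finitely axiomatizable [Kleene 52]. Stahl studied when a logic program needs them, and showed that this is undecidable for targets given by arbitrary recursive enumerations [Stahl 93, Stahl 95]. We determine the degree of this question for a single Presburger relation. Undecidability alone would not answer our problem, since inference in the limit overcomes many undecidable questions.

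The effect of the hypothesis language on learning power is studied in [Martin et al. 03]. In group theory, there are classes of finitely presentable groups with a uniformly solvable word problem for which finite presentations cannot be computed [Bridson & Wilton 11]. In our setting the whole first order theory of the model is decidable, and the axioms cannot be found even in the limit.

Our proof passes through generalized Collatz problems [Conway 72]. Termination from every starting value is $\Pi^0_2$-complete for such maps [Kurtz & Simon 07], and also for Fractran programs [Endrullis et al. 09]. We need a version that lies one level higher, and prove it in Section 3.

### 1.3. Overview of the Paper.

Section 2 gives the definitions. Section 3 shows that it is $\Sigma^0_3$-complete whether finitely many numbers generate all others under given affine rules. Section 4, the main construction, turns such rules into a model whose axiomatizations correspond to finite generating sets. Section 5 draws the consequences for inference. Section 6 shows that a predicate for the complement removes the obstacle.

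## 2. Defining the Problem.

### 2.1. Semilinear Models and Their Axiomatizations.

All our languages have 0 and successor as their only function symbols, and no equality predicate. All models have domain $\mathbb N$, with the usual zero and successor. Every term is thus a numeral $j$ or has the form $X+j$.

A model is *semilinear* if its relations are first order definable in $(\mathbb N,+)$. By Presburger's theorem, the truth of any sentence in such a model can be decided from the defining formulas.

A *Horn sentence* has one atom as its conclusion and finitely many atoms, possibly none, as its condition. Its variables are universally quantified. Allowing an empty conclusion would change nothing, since such sentences add no atomic consequences to a true theory.

**Definition 2.1:** An *axiomatization* of a model $M$ is a finite set of Horn sentences in the language of $M$ that is true in $M$ and implies every ground atom true in $M$.

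This is Shapiro's finite atomic-complete Horn axiomatization. The ground atoms implied by Horn sentences are those derivable by repeatedly applying their ground instances [Van Emden & Kowalski 76].

An inference algorithm reads an enumeration of all ground atoms with their truth values, and outputs conjectures. It *identifies* $M$ if, on every enumeration, its conjectures are eventually all the same axiomatization of $M$. An algorithm that tosses fair coins identifies $M$ *with probability $\varepsilon$* if, on every enumeration, this happens with probability at least $\varepsilon$.

We write $\mathcal S$ for the class of semilinear models of $L_3$ that have an axiomatization.

The $e$th recursively enumerable set is $W_e$. We use the recursion theorem, the limit lemma, and the $\Sigma^0_3$-completeness of $\{e : W_e \text{ is cofinite}\}$ [Soare 87].

### 2.2. Merging Predicates.

It is convenient to build models with many predicates and merge them afterwards.

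**Lemma 2.2:** From a semilinear model $M$ with finitely many predicates, each of at most three places, one can compute a semilinear model $M^\sharp$ of $L_3$. There are computable translations of finite theories, in both directions, that take axiomatizations of one model to axiomatizations of the other.

**Proof:** First give every predicate three places by adding idle arguments, and add a predicate $R_0$ that is always true. An axiomatization is carried forward by filling the idle places with fresh variables and adding $R_0(X,Y,Z)$. It is carried back by erasing the idle arguments, the sentences with conclusion $R_0$, and the remaining $R_0$ atoms.

Let the predicates now be $R_0,\dots,R_{m-1}$. For $0\le i<m$, let $\mathrm{in}(mx+i,my,mz)$ be true in $M^\sharp$ exactly when $R_i(x,y,z)$ is true in $M$. All other atoms are false. Then $\mathrm{in}(0,y,0)$ says that $m$ divides $y$.

Given a theory for $M$, multiply every numeral and offset by $m$, and replace each resulting $R_i(\sigma_1,\sigma_2,\sigma_3)$ by $\mathrm{in}(\sigma_1+i,\sigma_2,\sigma_3)$. Add $\mathrm{in}(0,X,0)$ to the condition of each sentence, for each of its variables $X$. Finally add the sentences $\mathrm{in}(0,0,0)$ and $\mathrm{in}(0,X+m,0)\leftarrow \mathrm{in}(0,X,0)$. True sentences remain true, and derivations carry over.

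Given a theory for $M^\sharp$, make one copy of each sentence for each choice of residues modulo $m$ of its variables. Writing each variable as $mX+r$ turns each atom either into an atom of the language of $M$ or into an atom that is always false. Discard the copies containing an atom of the second kind. The remaining copies of a true sentence are true in $M$. A derivation from true sentences contains only true atoms, so it uses no discarded copy, and it carries over. ■

## 3. Generating the Numbers with Affine Rules.

**Definition 3.1:** An *affine system* is a finite set of rules
$$\alpha t+r\ \to\ \beta t+s,$$
with integers $\alpha,\beta\ge2$ and $r,s\ge0$. Each rule gives an edge from $\alpha t+r$ to $\beta t+s$ for every $t\in\mathbb N$. A set $G$ *generates* the system if every natural number can be reached from $G$ along zero or more edges.

**Theorem 3.2:** From $e$ one can compute an affine system $\Gamma_e$ such that:

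1. If $W_e$ is cofinite, then a finite set generates $\Gamma_e$.
2. If $\{0,\dots,R\}$ generates $\Gamma_e$, then every $i\notin W_e$ is at most $R$.

### 3.1. A Machine with One Register.

We use a nondeterministic machine with $d\ge2$ states and one register $x\in\mathbb N$. An instruction changes the state and replaces a value $at+b$ by $a't+b'$. Here $a,a'\ge1$ and $b,b'\ge0$ are constants, and $t$ ranges over $\mathbb N$. Such instructions can add 1, subtract 1 from a positive value, test divisibility by a constant, and multiply by a fixed positive fraction when the result is an integer.

Number the states $0,\dots,d-1$, and give the configuration $(j,x)$ the number $dx+j$. Reversing all instructions yields an affine system. A set $G$ generates it exactly when the machine can reach $G$ from every configuration.

Following [Minsky 67] and [Conway 72], we keep counters in the exponents of primes. Let $\Pi$ be a sufficiently large finite set of primes that contains 2, 5, 7 and 11, but not 3. For $x>0$, the *row* of $x$ is the sum of the exponents of 2 and 5. The *cofactor* of $x$ is what remains after all primes of $\Pi$ are divided out.

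Call an instruction *ordinary* if it preserves row and cofactor. Ordinary instructions can copy the row into a work counter, by turning factors 2 into factors 5 while counting, and then turning them back. They can therefore evaluate any partial recursive function of the row and other counters, and clear the work counters afterwards.

The cofactor is the difficulty. A computation that fails to halt has a copy for every cofactor, and no finite set meets all the copies. The machine must therefore accept whenever the cofactor exceeds 1. It cannot test this by dividing out the primes of $\Pi$: with cofactor 1 that would lead to a small configuration, which $G$ could contain. The machine in Figure 3-1 tests the cofactor while keeping the register large.

**Figure 3-1: The Machine for $\Gamma_e$.**

There are four special states, *accept*, *probe*$_0$, *probe*$_1$ and *undo*. The other states are ordinary, as are all instructions between them. One ordinary state is *hub*, and it is entered only at the end of Reset.

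- **Reset.** From any ordinary state the machine may replace every factor 5 by 2, divide out every prime of $\Pi$ except 2, and go to *hub*.
- **Run.** From *hub*, with $x=2^ic$ and cofactor $c$, it may run program $e$ on input $i$. If the program halts, it goes to *accept*.
- **Prepare.** From *hub*, with $x=2^ic$, it may instead choose any $n\ge1$ and compute $m$ such that
$$z=2^i\cdot7\cdot11^m\equiv1+3^n \pmod{3^{n+1}}.$$
It sets $x$ to $cz$, subtracts 1, and enters *probe*$_{n \bmod 2}$.
- **Probe.** If $3\mid x$, it may replace $x$ by $7x/3$ and switch to the other probe state. In *probe*$_1$, if $3\nmid x$, it may go to *accept*. From either probe state it may go to *undo*.
- **Undo.** While $7\mid x$, it replaces $x$ by $3x/7$. It then adds 1 and begins Reset.
- **Accept.** If $x>0$, it subtracts 1 and stays in *accept*.

The exponent $m$ exists because 11 is a primitive root modulo 9, and hence modulo every power of 3.

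### 3.2. Correctness of the Machine.

**Lemma 3.3:** Let $c$ be a positive integer with no prime factor in $\Pi$. If $c>1$ or $i\in W_e$, then the machine can reach $(\textit{accept},0)$ from $(\textit{hub},2^ic)$. If $i\notin W_e$, then every configuration reachable from $(\textit{hub},2^i)$ has $x\ge2^i$.

**Proof:** Write $v(x)$ for the exponent of 3 in $x$. After Prepare, Probe can accept exactly when $n+v(cz-1)$ is odd. Also $v(z-1)=n$.

If $i\in W_e$, use Run. If $c>1$, choose $n>v(c-1)$ with parity opposite to that of $v(c-1)$. Since $cz-1=(c-1)+c(z-1)$, we have $v(cz-1)=v(c-1)$, and Probe accepts.

Now start from $(\textit{hub},2^i)$ with $i\notin W_e$. Run does not accept. Neither does Probe, since $n+v(z-1)=2n$. During Probe and Undo the register holds $(z-1)(7/3)^j$ for some $j\ge0$, which is at least $2^i$. Since 7 divides $z$, it does not divide $z-1$, so Undo restores exactly $z$. Hence every ordinary configuration reached has row $i$ and cofactor 1. In particular it has $x\ge2^i$, and every Reset ends at $(\textit{hub},2^i)$. ■

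**Proof of Theorem 3.2:** From any configuration with $x>0$, the machine can reach $(\textit{accept},0)$ or some $(\textit{hub},2^ic)$, using Accept, Undo and Reset. By Lemma 3.3, the configurations with $x=0$, together with the configurations $(\textit{hub},2^i)$ for $i\notin W_e$, generate $\Gamma_e$. This proves part 1.

If $\{0,\dots,R\}$ generates $\Gamma_e$ and $i\notin W_e$, then $(\textit{hub},2^i)$ reaches a configuration numbered at most $R$. By the lemma, $2^i\le R$. ■

## 4. Hiding an Affine System in a Model.

**Theorem 4.1:** From an affine system $\Gamma$ one can compute a semilinear model $M_\Gamma$, whose predicates have at most three places, such that:

1. If a finite set generates $\Gamma$, then $M_\Gamma$ has an axiomatization.
2. From $\Gamma$ and a finite Horn theory $T$ one can compute a number $R$ such that, if $T$ axiomatizes $M_\Gamma$, then $\{0,\dots,R\}$ generates $\Gamma$.

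We define the model in Section 4.1, and prove the two parts in Sections 4.2 and 4.3.

### 4.1. The Model.

Let $B\ge2$ be at least as large as every number in the rules of $\Gamma$. Put
$$\lambda=20B^3\cdot B!,\qquad \mu=\lambda-2B,$$
and for $2\le\beta\le B$ put
$$p_\beta=2\beta,\qquad \nu_\beta=\lambda/\beta-2,\qquad q_\beta=\lambda-\nu_\beta .$$
All these numbers are positive and even, and $\lambda-p_\beta=\beta\nu_\beta$. We use two further properties.

- **(a)** $4\le p_\beta\le2B$, $\ q_\beta\ge\lambda/2+2$, and $p_\beta+q_\beta<\mu$.
- **(b)** The numbers $p_\beta$, $q_\beta$ and $p_\beta+q_\beta$, taken over all $\beta$, are pairwise distinct.

Property (a) follows from $\lambda/B>4B+2$. For (b), note that consecutive values of $q_\beta$ differ by at least $\lambda/B^2>2B$.

The main predicates are $K_\beta(x,y,w)$, for $2\le\beta\le B$. The *vertex* $u$ and the *deficit* $\delta$ of such an atom are
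$$u=\beta x+y,\qquad \delta=\lambda(x+y)-w .$$
We define
$$K_\beta(x,y,w)\iff \delta=0\ \text{ or }\ (\delta\ge u\ \text{ and }\ w\ne p_\beta x+q_\beta y+1).$$

The atoms of deficit 0 play the part of the ray in Section 1.1, and stand for the vertices of $\Gamma$. The region $\delta\ge u$ is the wedge, and the equation removes a plane from it. That equation is equivalent to $\delta=\nu_\beta u-1$. Hence the truth of a $K_\beta$ atom depends only on its vertex and deficit. On the removed plane both $w$ and $\delta$ are odd, and the atom is false.

There are three kinds of supporting predicates, with $m\in\{\mu,\lambda-1\}$:
$$\begin{aligned}
D_m(x,w)&\iff w\le mx,\\
A(x,w,z)&\iff z\le\mu x\ \text{ or }\ w=\lambda x,\\
F_\beta(x,y,w)&\iff w\le(\lambda-1)y\ \text{ and }\ w+2x\ne q_\beta y+1.
\end{aligned}$$

It remains to supply the edges. A *link* is a pair of atoms $P(X,W)$, $Q(X,W)$ of one of two kinds:

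- For all $2\le\alpha,\beta\le B$, the pair $P=K_\alpha(0,X,W)$ and $Q=K_\beta(0,X,W)$.
- For each rule $\alpha t+r\to\beta t+s$, the pair $P=K_\alpha(X,r,W+\lambda r)$ and $Q=K_\beta(X,s,W+\lambda s)$.

In a link, $P(x,w)$ and $Q(x,w)$ both have deficit $\lambda x-w$. The vertex of $P(x,w)$ either equals that of $Q(x,w)$ or has an edge to it. Furthermore:

- **(c)** If $A(x,w,w)$ holds and $w\ne\lambda x$, then $Q(x,w)$ has $\delta\ge u$.

Indeed, in that case $w\le\mu x$ and $x\ge1$, so $\delta\ge2Bx\ge u$.

Each link $(P,Q)$ gets a predicate of its own:
$$C(x,w,y)\iff A(x,w,w)\ \text{and}\ P(x,w)\ \text{and}\ D_\mu(w,y)\ \text{and}\ \big(Q(x,w)\ \text{or}\ y\text{ is even}\big).$$

A derivation crosses the link by counting $y$ from 0 up to $w$ in steps of two. This shows that $w$ is even, so that $Q(x,w)$ is not on the removed plane. We shall see that no single true sentence can do this work for large $w$.

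This completes the definition of $M_\Gamma$, which is plainly semilinear.

### 4.2. From a Generating Set to an Axiomatization.

Let $G$ be a finite set that generates $\Gamma$. In Figure 4-1, $m$ and $\beta$ take all their values, and $n$ stands for $q_\beta/2$. Lines 14–17 are repeated for every link.

**Figure 4-1: An Axiomatization of $M_\Gamma$.**

```
 1.  D_m(X,0)
 2.  D_m(X+1,W+i) ← D_m(X,W)                          (1 ≤ i ≤ m)

 3.  A(X,W,Z) ← D_μ(X,Z)
 4.  A(0,0,Z)
 5.  A(X+1,W+λ,Z) ← A(X,W,Z)

 6.  F_β(X,Y,0)
 7.  F_β(i,Y+1,1)                                     (0 ≤ i < n)
 8.  F_β(X+n+1,1,1)
 9.  F_β(X+n,Y+1,1) ← F_β(X,Y,1)
10.  F_β(X,Y,W+2) ← F_β(X+1,Y,W) & D_{λ-1}(Y,W+2)

11.  K_β(0,Y,W) ← F_β(0,Y,W)
12.  K_β(X+1,Y,W) ← K_β(X,Y+β,W+λ(β-1))
13.  K_β(X,Y+β,W+λ(β-1)) ← K_β(X+1,Y,W)

14.  C(X,W,0) ← A(X,W,W) & P(X,W)
15.  C(X,W,Y+2) ← C(X,W,Y) & D_μ(W,Y+2)
16.  C(X,W,Y) ← C(X,W,0) & Q(X,W) & D_μ(W,Y)
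17.  Q(X,W) ← C(X,W,W)

18.  K_2(0,g,λg)                                      (g in G)
```

**Lemma 4.2:** The sentences of Figure 4-1 are true in $M_\Gamma$.

**Proof:** Line 6 holds because $q_\beta$ is even. Lines 7–9 hold because $F_\beta(x,y,1)$ says that $y\ge1$ and $x\ne ny$. The two atoms in lines 12 and 13 have the same vertex and deficit.

For line 17, suppose $C(x,w,w)$ is true and $Q(x,w)$ is false. Then $w$ is even and $w\ne\lambda x$. By (c), $Q(x,w)$ has $\delta\ge u$. Its third argument is even, so it is not on the removed plane. Hence it is true, a contradiction.

The other lines follow directly from the definitions. ■

**Lemma 4.3:** Every ground atom true in $M_\Gamma$ is derivable from Figure 4-1.

**Proof:** Lines 1–5 derive all true $D$ and $A$ atoms.

Consider a true atom $F_\beta(x,y,1)$. If $x<n$, use line 7. If $x\ge n$ and $y=1$, use line 8. Otherwise line 9 reduces it to a true atom with smaller $y$. Lines 6 and 10 then give all true $F$ atoms, by induction on $w$.

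By lines 12 and 13, any $K_\beta$ atom is interderivable with the $K_\beta$ atom that has the same vertex and deficit and has $x=0$. Line 11 therefore gives all true $K$ atoms of nonzero deficit.

Suppose $P(x,\lambda x)$ is derivable, for some link. Since $\lambda x$ is even, lines 14 and 15 derive $C(x,\lambda x,\lambda x)$, and line 17 derives $Q(x,\lambda x)$. With links of the first kind, one atom of deficit 0 thus yields all atoms of deficit 0 with the same vertex. With links of the second kind, derivability passes along the edges of $\Gamma$. Line 18 starts this process at $G$, so all atoms of deficit 0 are derivable.

Finally, lines 14–16 derive all true $C$ atoms from the atoms already obtained. ■

These two lemmas prove part 1 of Theorem 4.1.

### 4.3. From an Axiomatization to a Generating Set.

Let $T$ be a finite Horn theory with at most $v$ variables in each sentence. Let $k$ be $\lambda B$ plus the largest numeral or offset in $T$. Put
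$$c=10\lambda^2,\qquad R=c^{\,v+1}k .$$

Call a number *lost* if it cannot be reached from $\{0,\dots,R\}$ in $\Gamma$. A ground $K$ atom is *lost* if it has deficit 0 and a lost vertex. A true atom $C(x,w,y)$ is *lost* if its conjunct $P(x,w)$ is lost. No other atoms are lost. A ground atom is *safe* if it is true and not lost.

**Lemma 4.4:** If a sentence of $T$ has a ground instance whose conclusion is lost and whose condition contains only safe atoms, then that sentence is false in $M_\Gamma$.

This lemma gives part 2 of the theorem. If $T$ axiomatizes $M_\Gamma$, then by induction on derivations every derivable atom is safe. Every $K_2(0,u,\lambda u)$ is true, hence derivable, hence safe. So no number $u$ is lost.

To prove the lemma, fix such a sentence, and let $\theta$ be the assignment that gives the instance. We change $\theta$ into a counterexample $\theta'$. The new assignment puts the conclusion on a removed plane, and moves the other large atoms into the wedges.

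*Local atoms.* A term is *local* if it is $j$ or $X+j$, where $j\le k$ and $X$ is a variable of the sentence. An atom is local if its terms are. There are finitely many local atoms. They include the atoms of the sentence, and the $A$, $P$, $D$ and $Q$ atoms in the definition of each $C$ atom of the sentence. All terms below are local.

There is a local atom $K_\beta(\tau_1,\tau_2,\tau_3)$ that is lost under $\theta$, and whose falsity makes the conclusion false. It is the conclusion itself or its conjunct $P$. Let $u^*$ be its vertex under $\theta$, and write $p,q,\nu$ for $p_\beta,q_\beta,\nu_\beta$.

*Small and large terms.* One of the $v+1$ intervals $(c^ik,\,c^{i+1}k]$, for $0\le i\le v$, contains the value under $\theta$ of no variable. Call it $(S,cS]$. A variable is *large* if its value exceeds $cS$, and a term is large if it contains a large variable. Other variables and terms are *small*. Under $\theta$, a small term has value at most $2S$, and every term of value at most $cS$ is small.

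Since $u^*>R\ge cS$, at least one of $\tau_1,\tau_2$ is large. Under $\theta$ we have $\tau_3=\lambda(\tau_1+\tau_2)$. So $\tau_3$ is large, and exceeds both $\tau_1$ and $\tau_2$ by more than $k$. Its variable, which we call $V$, therefore occurs in neither of them.

*The new assignment.* The small variables keep their values. We substitute these values, and regard every term as an affine form in the large variables. Put
$$\ell=p\tau_1+q\tau_2+1-\tau_3 .$$
The coefficient of $V$ in $\ell$ is $-1$. The other nonzero coefficients are $p$ alone, $q$ alone, $p+q$ alone, or $p$ and $q$. Their sum $\rho$ is $p$, $q$ or $p+q$.

To each local atom $K_\gamma(\sigma_1,\sigma_2,\sigma_3)$ or $F_\gamma(\sigma_1,\sigma_2,\sigma_3)$ attach its *test form*, which is respectively
$$p_\gamma\sigma_1+q_\gamma\sigma_2+1-\sigma_3\qquad\text{or}\qquad q_\gamma\sigma_2+1-\sigma_3-2\sigma_1 .$$
Let $J$ be the number of test forms. For a large integer $N$, let $\theta'$ give the large variables other than $V$ integer values in $[N,N+J]$. Determine $V$ by $\ell=0$, so that $V=\rho N+O(1)$. We can arrange two properties.

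- **(d)** Under $\theta'$, we have $\tau\le\mu\sigma$ for every term $\tau$ and every large term $\sigma$.
- **(e)** Every test form that vanishes under $\theta'$ equals $g\ell$ for an integer $g$.

Property (d) holds for all sufficiently large $N$, since $1<\rho<\mu$. For (e), eliminate $V$ using $\ell=0$. A form that is not a multiple of $\ell$ becomes a nonzero affine form. It vanishes on at most a fraction $1/(J+1)$ of the choices, so some choice avoids all such forms. The multiplier $g$ is an integer because $-g$ is the coefficient of $V$.

Under $\theta'$ the atom $K_\beta(\tau_1,\tau_2,\tau_3)$ lies on the removed plane, so the conclusion is false. We must show that the condition remains true. The next lemma says which $K$ atoms can be false under $\theta'$.

**Lemma 4.5:** Let $K_\gamma(\sigma_1,\sigma_2,\sigma_3)$ be a local atom in which $\sigma_1$ or $\sigma_2$ is large. Let $u$ and $\delta$ be its vertex and deficit under $\theta$. If the atom is false under $\theta'$, then $\delta=\nu(u-u^*)$ and $\delta<u$.

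**Proof:** Under $\theta'$, property (d) makes the deficit at least $2B(\sigma_1+\sigma_2)$, which is at least the vertex. Since the atom is false, its test form vanishes, and so equals $g\ell$.

This test form has a positive coefficient, and no coefficient below $-1$. Hence $g\ne0$. If $g<0$, then $g\ell$ has a coefficient at most $-4$. If $g\ge2$, its coefficient of $V$ is at most $-2$. Therefore $g=1$.

It follows that $V$ occurs in $\sigma_3$, and not in $\sigma_1$ or $\sigma_2$. The forms $p_\gamma\sigma_1+q_\gamma\sigma_2$ and $p\tau_1+q\tau_2$ then have the same coefficients on all variables. By (b), $\gamma=\beta$, and each difference $o_i=\sigma_i-\tau_i$ is a constant. We have $|o_i|\le2S$, and comparing constant terms gives $o_3=po_1+qo_2$.

Since $K_\beta(\tau_1,\tau_2,\tau_3)$ has deficit 0 under $\theta$,
$$\delta=\lambda(o_1+o_2)-o_3=\nu(\beta o_1+o_2)=\nu(u-u^*).$$
Also $\delta\le(2\lambda+1)2S\le cS<u$. ■

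**Lemma 4.6:** A local $D$, $A$, $K$ or $F$ atom that is safe under $\theta$ is true under $\theta'$.

**Proof:** There are four cases.

*Case 1:* $D_m(\sigma_1,\sigma_2)$. If $\sigma_1$ is large, use (d). If it is small, then $\sigma_2\le2\lambda S$ under $\theta$. So both terms are small and keep their values.

*Case 2:* $A(\sigma_1,\sigma_2,\sigma_3)$. If $\sigma_1$ is large, use (d). If it is small, then a disjunct that holds under $\theta$ involves only small terms, and still holds.

*Case 3:* $K_\gamma(\sigma_1,\sigma_2,\sigma_3)$. A true $K$ atom has $\delta\ge0$. So if $\sigma_1$ and $\sigma_2$ are small, then $\sigma_3\le4\lambda S$ under $\theta$, and all three terms keep their values.

Otherwise, suppose the atom is false under $\theta'$. Lemma 4.5 gives $\delta<u$. Since the atom is true under $\theta$, this forces $\delta=0$. The lemma then gives $u=u^*$, so the atom is lost under $\theta$, a contradiction.

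*Case 4:* $F_\gamma(\sigma_1,\sigma_2,\sigma_3)$. The inequality $\sigma_3\le(\lambda-1)\sigma_2$ is preserved, by Case 1. Suppose the test form vanishes under $\theta'$, so that it equals $g\ell$. It does not vanish under $\theta$, so $g\ne0$. It has no coefficient below $-3$, so $g>0$.

Only $\sigma_2$ can contribute a positive coefficient. Hence $\ell$ has exactly one positive coefficient, namely $\rho$. Its variable $X$ occurs in $\sigma_2$, and also in $\tau_1$ or $\tau_2$.

If $V$ does not occur in $\sigma_3$, it occurs in $\sigma_1$. Then $g=2$, and $2\rho$ equals $q_\gamma$ or $q_\gamma-1$. Both of these lie strictly between $\lambda/2$ and $\lambda$. This is impossible, since by (a) either $2\rho\le4B$ or $2\rho>\lambda$.

So $V$ occurs in $\sigma_3$. Under $\theta$ we then have
$$\sigma_3\ \ge\ \tau_3-k\ \ge\ \lambda X-k\ \ge\ \lambda\sigma_2-(\lambda+1)k\ >\ (\lambda-1)\sigma_2,$$
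because $\sigma_2>cS>(\lambda+1)k$. This contradicts the truth of the atom under $\theta$. ■

**Proof of Lemma 4.4:** By Lemma 4.6, it remains to treat an atom $C(\sigma_1,\sigma_2,\sigma_3)$ of the condition. Its conjuncts $A$, $P$ and $D$ are safe under $\theta$, so they are true under $\theta'$. For the last conjunct there are three cases.

*Case 1:* $Q(\sigma_1,\sigma_2)$ is true under $\theta$. If it were lost, then $P(\sigma_1,\sigma_2)$ would have deficit 0, and its vertex would equal or have an edge to a lost number. Then $P(\sigma_1,\sigma_2)$ would be lost too. So $Q(\sigma_1,\sigma_2)$ is safe, and it remains true.

*Case 2:* $Q(\sigma_1,\sigma_2)$ is false under $\theta$, and $\sigma_1$ is small. Under $\theta$ the term $\sigma_3$ is even, and $\sigma_3\le\mu\sigma_2\le\mu\lambda\sigma_1\le cS$. So $\sigma_3$ is small, and it remains even.

*Case 3:* $Q(\sigma_1,\sigma_2)$ is false under $\theta$, and $\sigma_1$ is large. Its deficit under $\theta$ is not 0, so $\delta\ge u$ by (c). By Lemma 4.5, it is true under $\theta'$.

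Thus $\theta'$ makes the condition true and the conclusion false. ■

This completes the proof of Theorem 4.1.

### 4.4. An Application: The $3x+1$ Map.

Let $f(2t)=t$ and $f(2t+1)=3t+2$. The affine system
$$2t\to4t,\qquad 2t+1\to4t+2,\qquad 3t+2\to2t+1$$
has exactly the edges from $f(n)$ to $n$. A set generates it when it meets every trajectory of $f$. A finite set can do so exactly when there are finitely many cycles and no divergent trajectory, since a divergent trajectory has a tail outside any finite set. Theorem 4.1 and Lemma 2.2 give:

**Corollary 4.7:** For this system, the semilinear model $M_\Gamma^\sharp$ of $L_3$ has an axiomatization if and only if $f$ has finitely many cycles and no divergent trajectory on $\mathbb N$. ■

## 5. A Bound on the Power of All Inference Algorithms.

Put $M_e=M_{\Gamma_e}^\sharp$. By Lemma 2.2 and Theorems 3.2 and 4.1, a formula defining $M_e$ is computable from $e$, and there is a total recursive function $b(e,T)$ with two properties.

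- **(I)** If $W_e$ is cofinite, then $M_e\in\mathcal S$.
- **(II)** If $T$ axiomatizes $M_e$, then every $i\notin W_e$ is at most $b(e,T)$.

### 5.1. The Main Theorem.

**Theorem 5.1:** Let $\varepsilon>0$. No algorithm identifies every model in $\mathcal S$ with probability $\varepsilon$, even if it is also given a Presburger formula that defines the model. In particular, no deterministic algorithm identifies every model in $\mathcal S$.

The proof uses a standard device.

**Lemma 5.2:** From a $\Sigma^0_2$ definition of a set $U$, one can compute an index of a recursively enumerable set whose complement consists of one number $z_j>j$ for each $j\in U$.

**Proof:** Write $j\in U$ as $\exists s\,\forall t\ H(j,s,t)$, with $H$ decidable. For $j\in U$, let $s$ be the least witness, and for each $i<s$ let $t_i$ be the least $t$ for which $H(j,i,t)$ fails. Let $z_j$ be the code of the sequence $(j,t_0,\dots,t_{s-1})$, in a coding where each code exceeds its entries. Being such a code is a $\Pi^0_1$ property. ■

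**Proof of Theorem 5.1:** Suppose there is such an algorithm. We may take $\varepsilon$ rational. Run it on the formula for $M_e$ and the facts of $M_e$ in a fixed effective order. Let $\pi_e(j)$ be the probability that it converges to some theory $T$ with $b(e,T)\ge j$.

These events decrease with $j$ and have empty intersection, so $\pi_e(j)$ tends to 0. Hence the set
$$U_e=\{j:\pi_e(j)>\varepsilon/2\}$$
is finite for every $e$.

This set is $\Sigma^0_2$, uniformly in $e$. To see this, let $\pi_e(j,s,t)$ be the probability that the algorithm holds one and the same conjecture $T$ from step $s$ through step $t$, and that $b(e,T)\ge j$. This is a computable rational number. We have $j\in U_e$ exactly when there are $s$ and a rational $\eta>\varepsilon/2$ such that $\pi_e(j,s,t)\ge\eta$ for all $t\ge s$.

By Lemma 5.2 and the recursion theorem, there is an $e$ such that the complement of $W_e$ consists of one number $z_j>j$ for each $j\in U_e$. Then $W_e$ is cofinite, so $M_e\in\mathcal S$ by (I). The algorithm therefore converges to an axiomatization of $M_e$ with probability at least $\varepsilon$. In particular $0\in U_e$.

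Let $j$ be the largest element of $U_e$. By (II), every axiomatization $T$ of $M_e$ has $b(e,T)\ge z_j\ge j+1$. Hence $\pi_e(j+1)\ge\varepsilon$, and $j+1\in U_e$, a contradiction. ■

For each total recursive $h$, one algorithm identifies all $h$-easy models [Shapiro 81, Theorem 3.1]. Therefore:

**Corollary 5.3:** For every total recursive $h$, some model in $\mathcal S$ is not $h$-easy. ■

### 5.2. The Exact Difficulty of the Problem.

**Theorem 5.4:** The set of Presburger formulas that define a model in $\mathcal S$ is $\Sigma^0_3$-complete. No function recursive in $\emptyset''$ bounds the size of the smallest axiomatization of such a model in terms of the length of its formula.

**Proof:** A theory axiomatizes a semilinear model when it is true, which is decidable, and every true atom has a derivation, which is $\Pi^0_2$. So the set is $\Sigma^0_3$. By (I) and (II), $M_e\in\mathcal S$ exactly when $W_e$ is cofinite, which gives completeness. A size bound would leave finitely many theories to test. If it were recursive in $\emptyset''$, then so would be a $\Sigma^0_3$-complete set. ■

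An oracle $O$ is *high* if $\emptyset''$ is recursive in its jump $O'$. These are exactly the oracles with which all total recursive functions can be identified [Adleman & Blum 91]. The class $\mathcal S$ needs just as much help.

**Theorem 5.5:** A deterministic algorithm with oracle $O$ can identify every model in $\mathcal S$ if and only if $O$ is high. This holds whether or not the algorithm is given a defining formula.

**Proof:** Suppose there is such an algorithm, and let $U$ be a $\Sigma^0_2$-complete set. Given $n$, apply Lemma 5.2 to $U\cap\{n\}$. This gives an $e$ such that $W_e$ omits one number if $n\in U$, and none otherwise. In both cases $M_e\in\mathcal S$. Using $O'$, compute the final conjecture $T$ of the algorithm on $M_e$. Then test whether some $i\le b(e,T)$ lies outside $W_e$. By (II), this decides whether $n\in U$.

Conversely, let $O$ be high. The first Presburger formula consistent with the facts read so far eventually settles on a definition of the model. The partial function that maps a formula to the first axiomatization of its model is partial recursive in $\emptyset''$, hence in $O'$. By the limit lemma, it has an $O$-recursive approximation that converges wherever the function is defined. After $n$ facts, output the $n$th approximation for the current formula. ■

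It is the requirement to settle on one theory that cannot be met. Consider the algorithm that, after $n$ facts, takes the first consistent Presburger formula and outputs all Horn sentences of at most $n$ symbols that are true under it. On any model in $\mathcal S$, all but finitely many of its conjectures are axiomatizations. Thus $\mathcal S$ separates behaviorally correct inference from identification in the limit. This separation is classical [Barzdin 74, Case & Smith 83], and $\mathcal S$ is a witness to it whose definition makes no mention of machines.

## 6. Restoring the Complement.

The first version of Shapiro's system inferred regular sets using two predicates, in and out. Later versions dropped the second, and performed better on his examples [Shapiro 81, Appendix I]. For linear relations, this choice determines whether inference is possible at all.

For a relation on $\mathbb N^d$, let its *two-sided model* interpret $\mathrm{in}$ as the relation and $\mathrm{out}$ as its complement. The facts of this model carry no new information.

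**Theorem 6.1:** Fix $d$. From a Presburger formula in $d$ free variables, one can compute an axiomatization of its two-sided model. There is one total recursive $h$ for which all these models are $h$-easy, so Shapiro's algorithm identifies them all.

**Proof:** We use the known fact that a semilinear set has a rational generating function. Every Presburger-definable subset of $\mathbb N^d$ is a finite disjoint union of sets $b+\mathbb Nv_1+\dots+\mathbb Nv_r$, with $b,v_i\in\mathbb N^d$ and the $v_i$ linearly independent [Ginsburg & Spanier 66, Eilenberg & Schützenberger 69]. Such a decomposition can be found by search, since its correctness is decidable.

Each piece has generating function $z^b/\prod_i(1-z^{v_i})$. So the characteristic function $\chi$ of the relation has generating function $f/g$, where $f$ and $g$ are integer polynomials and $g$ has constant term 1. Comparing coefficients gives
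$$\chi(a)=f_a-\sum_{0\ne v\le a}g_v\,\chi(a-v).$$

Let $k$ exceed all exponents in $f$ and $g$. A *pattern* is a tuple whose $i$th entry is a numeral below $k$ or the term $X_i+k$. Every $a\in\mathbb N^d$ is an instance of a pattern. On the instances of one pattern, the number $f_a$ is constant, and so is the set of $v\le a$ with $g_v\ne0$. For these $v$, the difference $a-v$ is a tuple of terms.

For each pattern, consider each assignment of zeros and ones to the values $\chi(a-v)$ that makes the right side 0 or 1. Write a Horn sentence whose condition states this assignment, using in and out. Its conclusion is $\mathrm{in}(a)$ if the right side is 1, and $\mathrm{out}(a)$ if it is 0. These finitely many sentences are true. They derive every true atom, by induction on the sum of the coordinates.

Let $T_1,T_2,\dots$ be the theories obtained from all formulas. For each $i\le n$ whose model satisfies the $n$th atom, find a derivation of that atom from $T_i$. Let $h(n)$ exceed the lengths of these derivations. Then $h$ is total recursive, and every $T_i$ is $h$-easy. ■

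If out is read as negation, the same sentences become clauses in the original language that imply every true ground literal. So Theorem 5.1 depends on the restriction to Horn conjectures.

## 7. Concluding Remarks.

This paper has shown that the finitely Horn-axiomatizable semilinear models of one three-place predicate cannot be identified in the limit. Three points follow for the method of conjectures and refutations.

*Detecting false hypotheses is only half of the problem.* Contradiction backtracing repairs a conjecture that is too strong. In our models every false hypothesis can be recognized at once. What remains is to tell whether a true conjecture is too weak, and this alone defeats every algorithm.

*The complexity of derivations is independent of the complexity of the facts.* All our models are described by linear inequalities and congruences. Yet no single recursive bound makes all the axiomatizable ones easy.

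*A predicate can matter without adding information.* The facts about out are determined by the facts about in. Adding it nevertheless turns a problem that needs a high oracle into one that Shapiro's algorithm solves.

We have not settled the case of a two-place predicate. With one place, a semilinear set is eventually periodic. It is axiomatized by finitely many atoms and one sentence $\mathrm{in}(X+k+m)\leftarrow\mathrm{in}(X+k)$, and these theories can be identified by enumeration. With more than three places, Theorem 5.1 continues to hold, by adding idle arguments. Our construction needs a third argument both to multiply and to count, so two places seem to call for a different method.
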